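\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A short proof of consensus under distributed propagation delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Atay's theorem on linear consensus with constant
nonnegative weights and bounded, distributed propagation delays: if zero is
a simple eigenvalue of the Laplacian, then all agents converge to a common
value, given explicitly by the initial history. After this value is
subtracted, a solution has an antiderivative that solves the same equation,
and the maximum principle then forces it to decay. The proof uses no
characteristic equation, graph theory, or Perron--Frobenius theory.
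\end{abstract}

\section{Consensus under propagation delays}
\label{sec:intro}

Suppose that $n$ agents hold opinions $x_1,\dots,x_n\in\mathbb{R}$, and that
agent $i$ is attracted to agent $j$ with a constant weight $a_{ij}\ge0$. If
messages take time to arrive, each agent compares its own present opinion
with past opinions of the others. This leads to
\begin{equation}
\dot x(t)=-Dx(t)+A\int_{-\tau}^{0}x(t+\theta)\,d\eta(\theta),\qquad t\ge0,
\label{sys}
\end{equation}
where $A=[a_{ij}]$, $D=\mathrm{diag}(d_1,\dots,d_n)$ with $d_i=\sum_j a_{ij}$,
and $\eta$ is a probability measure on $[-\tau,0]$, $0\le\tau<\infty$. The
system \emph{reaches consensus} if, for each continuous initial function on
$[-\tau,0]$, all the $x_i(t)$ have one and the same limit $c$ as
$t\to\infty$. The main theorem of Atay \cite[Theorem 1]{Atay16} asserts that
this happens whenever zero is a simple eigenvalue of the \emph{Laplacian}
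$L=D-A$, and gives a formula for $c$.

Results of this kind are usually proved in one of two ways. The first is
spectral. In \cite{Atay16} the characteristic roots are located by
Gershgorin's theorem, and the root at zero is shown to be simple using
Jacobi's formula, the adjugate of $L$, and the nonnegativity of the
stationary distribution. Convergence then rests on the spectral theory of
delay equations, and a conserved quantity identifies the limit. For related
treatments see \cite{Atay13,Scutari,Seuret}. The second way is to show that
the spread $\max_i x_i-\min_i x_i$ contracts, as Moreau \cite{Moreau} does
for rooted graphs and Haskovec \cite{Haskovec} for all-to-all coupling. To
obtain Atay's theorem along these lines, one converts the eigenvalue
hypothesis into the existence of a root of the graph, carries an estimate
from the root to every other vertex, iterates, and finally computes $c$ by
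a separate argument.

Here we integrate the equation instead. In Section~\ref{sec:decay} we show,
for any nonnegative weights, that a solution with a bounded antiderivative
tends to zero. In Section~\ref{sec:value} we find that a solution has an
antiderivative which is again a solution, and hence bounded, exactly when a
certain $n\times n$ linear system is solvable. The solvability condition is
Atay's formula, so convergence and the value of the limit are obtained
together. Only calculus and the rank--nullity theorem are needed.

The ingredients have precedents. The maximum principle of
Lemma~\ref{lem:max} is standard; see, e.g., \cite[Lemma 1]{Haskovec}.
Proposition~\ref{prop:decay} adapts a device from Feller's proof of the
renewal theorem \cite[Ch.~XI]{Feller}, in which a derivative that stays near
its upper limit on long intervals is played against the boundedness of the
function. The linear system in Proposition~\ref{prop:anti} is a Poisson
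equation, a familiar tool for Markov chains \cite{Glynn}, and the functional
$q$ below is the conserved quantity of \cite{Atay16}. Our contribution is to
combine them through the antiderivative. None of the cited results is
assumed in the proof.

\section{Positivity and decay}
\label{sec:decay}

We write $\one=(1,\dots,1)^\top$ and $|v|=\max_i|v_i|$, and read
inequalities between vectors componentwise. A \emph{solution} is a
continuous function $x:[-\tau,\infty)\to\mathbb{R}^n$ that is $C^1$ on
$[0,\infty)$ and satisfies \eqref{sys}. The size of its initial history is
$\|x\|_0=\max_{-\tau\le\theta\le0}|x(\theta)|$. Solutions form a vector
space, which contains the constant function $\one$ because $D\one=A\one$.

If a solution $u$ is nonnegative on $[t_0-\tau,t_1]$, where $t_0\ge0$, then
dropping the last term of \eqref{sys} gives $\dot u_i\ge-d_iu_i$ on
$[t_0,t_1]$. Hence
\begin{equation}
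u_i(s)\le e^{d_i(t-s)}u_i(t),\qquad t_0\le s\le t\le t_1.
\label{back}
\end{equation}
This is the only estimate we take from the equation.

\begin{lem}\label{lem:max}
Every solution satisfies $|x(t)|\le\|x\|_0$ for all $t$.
\end{lem}

\begin{proof}
For $m>\|x\|_0$, the solution $u=m\one\pm x$ is strictly positive on
$[-\tau,0]$. If there were a first time $t>0$ at which some component $u_i$
vanished, \eqref{back} would give $0<u_i(0)\le e^{d_it}u_i(t)=0$. So $u$
stays positive, and we let $m\downarrow\|x\|_0$.
\end{proof}

By \eqref{back}, a component that is close to an upper bound for the
solution must have been close to it for a long time. This is the reason for
the next result.

\begin{prop}\label{prop:decay}
If a solution $x$ has a bounded antiderivative, then $x(t)\to0$ as
$t\to\infty$.
\end{prop}

\begin{proof}
Let $\dot X=x$ and $|X(t)|\le K$ for all $t$. By Lemma~\ref{lem:max}, the
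number $M=\max_j\limsup_{t\to\infty}x_j(t)$ is finite; let the maximum be
attained at $j=i$. Fix $h>0$ and $m>M$. The solution $u=m\one-x$ is
eventually nonnegative, so \eqref{back} gives, for all large $t$,
\begin{equation}
hm-2K\le\int_{t-h}^{t}u_i(s)\,ds\le he^{d_ih}\bigl(m-x_i(t)\bigr).
\label{key}
\end{equation}
Let $t\to\infty$ along a sequence on which $x_i(t)\to M$, and then let
$m\downarrow M$. The right side tends to zero, leaving $hM\le2K$. Since $h$
is arbitrary, $M\le0$. The same argument applies to $-x$, so $x(t)\to0$.
\end{proof}

\section{Antiderivatives and the consensus value}
\label{sec:value}

In view of Lemma~\ref{lem:max}, an antiderivative is certainly bounded if it
is itself a solution. To see when this can be arranged, put
\[
w(x)=x(0)+A\int_{-\tau}^{0}\int_{\theta}^{0}x(s)\,ds\,d\eta(\theta)
\in\mathbb{R}^n .
\]

\begin{prop}\label{prop:anti}
Let $x$ be a solution and $b\in\mathbb{R}^n$. The function
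$X(t)=\int_0^tx(s)\,ds-b$, $t\ge-\tau$, is a solution if and only if
$Lb=w(x)$.
\end{prop}

\begin{proof}
Integrate \eqref{sys} over $[0,t]$, and use $X(0)=-b$ and
$X(\theta)=-b-\int_\theta^0x(s)\,ds$:
\begin{align*}
\dot X(t)=x(t)&=x(0)-D\bigl(X(t)-X(0)\bigr)
 +A\int_{-\tau}^{0}\bigl(X(t+\theta)-X(\theta)\bigr)\,d\eta(\theta)\\
&=-DX(t)+A\int_{-\tau}^{0}X(t+\theta)\,d\eta(\theta)+w(x)-Lb.\qedhere
\end{align*}
\end{proof}

We can now prove Atay's theorem. Let $\mathbf{d}=(d_1,\dots,d_n)^\top$, and
let $\bar\tau=-\int_{-\tau}^0\theta\,d\eta(\theta)$ be the mean delay.

\begin{thm}\label{thm:main}
Suppose that zero is a simple eigenvalue of $L$, and let $\pi^*$ be the row
vector with $\pi^*L=0$ and $\langle\pi^*,\one\rangle=1$. Then every solution
of \eqref{sys} converges to $c\one$ as $t\to\infty$, where
\begin{equation}
c=\frac{1}{1+\bar\tau\langle\pi^*,\mathbf{d}\rangle}
\left\langle\pi^*,\;x(0)+D\int_{-\tau}^{0}\int_{\theta}^{0}x(s)\,ds\,
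d\eta(\theta)\right\rangle .
\label{value}
\end{equation}
\end{thm}

\begin{proof}
Consider the linear functional $q(x)=\langle\pi^*,w(x)\rangle$. The range of
$L$ lies in the hyperplane $\{v:\langle\pi^*,v\rangle=0\}$ and has dimension
$n-1$, so it is the whole hyperplane. Thus, if $q(x)=0$, we can solve
$Lb=w(x)$. Then $x$ has an antiderivative that is a solution
(Proposition~\ref{prop:anti}) and therefore bounded (Lemma~\ref{lem:max}),
so $x(t)\to0$ (Proposition~\ref{prop:decay}).

The constant solution $\one$ does not tend to zero, so $q(\one)\neq0$. Given
any solution $x$, set $c=q(x)/q(\one)$. Then $q(x-c\one)=0$, and hence
$x(t)\to c\one$. This $c$ is the number \eqref{value}, because
$\pi^*A=\pi^*D$ and $w(\one)=\one+\bar\tau\mathbf{d}$.
\end{proof}

The proof has not used the assumption $a_{ii}=0$ made in \cite{Atay16}.
Taking $\eta$ to be the point mass at $-\tau$ gives the case of a discrete
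delay, and taking $\tau=0$ gives the classical limit
$\langle\pi^*,x(0)\rangle\one$ for $\dot x=-Lx$.

\section{Concluding remarks}

The spectral and contraction methods also yield exponential convergence.
Under the hypothesis of Theorem~\ref{thm:main}, so does \eqref{key}. Choose
$\kappa>0$ such that every $v$ in the range of $L$ equals $Lb$ for some $b$
with $|b|\le\kappa|v|$, and put
\[
\delta=\max_id_i,\qquad C=\kappa(1+\tau\delta)+\tau,\qquad h=4C,\qquad
\rho=1-\tfrac12e^{-\delta h}.
\]
Let $q(x)=0$ and $N=\|x\|_0$. Since $|w(x)|\le(1+\tau\delta)N$, the solution
$X$ of Proposition~\ref{prop:anti} can be chosen with $\|X\|_0\le CN$. By
Lemma~\ref{lem:max}, inequality \eqref{key} holds for $\pm x$ with $m=N$ and
$K=CN$, for every $i$ and every $t\ge h$. It gives $|x(t)|\le\rho N$ for
$t\ge h$. Now let $T=h+\tau$. The solution $x(T+\cdot)$ has the solution
$X(T+\cdot)$ as an antiderivative, so $q(x(T+\cdot))=0$ by
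Proposition~\ref{prop:anti}, and the estimate can be repeated. Applying this
to $x-c\one$ for an arbitrary solution $x$, we obtain
\[
|x(t)-c\one|\le\rho^{\lfloor t/T\rfloor}\,\|x-c\one\|_0,\qquad t\ge0.
\]

Nor is it essential that all links share one delay distribution, a
restriction that is also absent from \cite{Scutari} in the case of discrete
delays. Suppose that the term with weight $a_{ij}$ in \eqref{sys} has its
own probability measure $\eta_{ij}$ on $[-\tau,0]$, with mean delay
$\bar\tau_{ij}$. Section~\ref{sec:decay} is unchanged, and
Proposition~\ref{prop:anti} holds by the same computation with
\[
w_i(x)=x_i(0)+\sum_ja_{ij}\int_{-\tau}^{0}\int_{\theta}^{0}x_j(s)\,ds\,
d\eta_{ij}(\theta).
\]
If zero is a simple eigenvalue of $L$, consensus is therefore reached at
$c=q(x)/q(\one)$, where now
$q(\one)=1+\sum_{i,j}\pi_i^*a_{ij}\bar\tau_{ij}$.

The argument does rely on constant weights, through
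Proposition~\ref{prop:anti}, and so it does not replace contraction
estimates for time-varying or nonlinear networks \cite{Haskovec,Moreau}. It
also relies on the term $-Dx(t)$ being undelayed. For the processing delays
that are studied separately in \cite{Atay16}, inequality \eqref{back} is no
longer available, and large delays can destroy consensus.

\end{document}
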